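# The Power and the Limits of Linear Programming for Maximum Trace Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polyhedral approach to multiple sequence alignment was proposed as a way around the table of size $n^k$ that dynamic programming needs for $k$ sequences of length $n$. We study what this approach can guarantee for the Maximum Trace problem. First, for every fixed $k\ge2$ the trace polytope of the complete alignment graph has extension complexity $\Theta(n^k)$. Among linear programs that are exact for all edge weights, the dynamic program is therefore the smallest, up to a factor depending on $k$. Second, for every alignment graph with nonnegative edge weights, the mixed-cycle relaxation can be rounded in expected polynomial time to an alignment whose *unrealized* weight is $O(\log k\log\log k)$ times that of the fractional solution. The factor does not depend on the lengths of the sequences, and the integrality gap can be $\Omega(\log k)$. The rounding rests on an extension of Seymour's feedback set theorem from digraphs with $k$ vertices to digraphs covered by $k$ disjoint paths of length zero.

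*Key words:* Multiple Sequence Alignment; Maximum Trace; Extended Formulations; Integrality Gap; Approximation Algorithms

## 1 Introduction

Dynamic programming aligns $k$ sequences of length $n$ by filling in about $n^k$ table entries, which confines it to small $k$. Kececioglu, Lenhof, Mehlhorn, Mutzel, Reinert and Vingron [17] proposed linear programming as an alternative. They described the polytope of pairwise traces completely, found facets for more sequences, and solved instances with up to 18 proteins by branch-and-cut. Althaus et al. [2] extended the method to general gap costs.

Two questions are left by this work. Can an exact linear description be substantially smaller than the dynamic programming table? And how close to an optimal alignment does the relaxation that is used in practice come? We answer the first question up to a constant factor for each $k$, and the second up to a factor $O(\log\log k)$.

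### Traces and their loss

Let $S_1,\dots,S_k$ be sequences, $k\ge2$. We call their positions *letters*, write $V$ for the set of all letters, and put $N=|V|$. An *alignment graph* $(V,E)$ has edges between letters of different sequences, with rational weights $w_e\ge0$. An *alignment* distributes the letters into a list of columns so that each sequence occupies strictly increasing columns. It *realizes* the edges whose two ends share a column. A *trace* is a set of edges that are all realized by one alignment.

The *Maximum Trace problem* (MT) of Kececioglu [16] asks for a trace of maximum weight. The *MT polytope* is the convex hull of the incidence vectors of traces. The *loss* of an alignment is the weight of the edges that it does not realize, so that solving MT means minimizing the loss. When the edges come from a library of pairwise alignments, the loss is the amount of evidence that has to be discarded.

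### Exact descriptions

Let $P_{k,n}$ be the MT polytope for $k$ sequences of length $n$ with all possible edges. Its *extension complexity* $\operatorname{xc}(P_{k,n})$ is the least number of inequalities in a linear system, with any auxiliary variables and equations, whose solution set projects onto it. In Theorem 7 we prove
$$\Big(\frac{n}{24k^4}\Big)^k\le \operatorname{xc}(P_{k,n})\le 2^k(n+1)^k+k^2n^2 .$$
The upper bound is the dynamic program written as a flow [20]. The lower bound needs no complexity assumption.

The exponent $k$ was known to be optimal for algorithms that compute a longest common subsequence of $k$ strings, under the strong exponential time hypothesis [1]. For independent sets of size $k$, extended formulations of size $f(k)n^{O(1)}$ were excluded in [14]. We know of no earlier tight bound for a multiple alignment polytope. Our proof uses the slack function $(|X\cap Y|-1)^2$ of Fiorini et al. [13], and sunflowers in the spirit of Razborov [21].

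### Approximate solutions

The relaxation by mixed-cycle inequalities, which underlies the algorithm of [17], can be solved in polynomial time for all $k$. In Theorem 9 we round it with a factor $O(\log k\log\log k)$ in the loss. In particular, if some alignment realizes a fraction $1-\varepsilon$ of the weight, we find one that realizes a fraction $1-O(\varepsilon\log k\log\log k)$, however long the sequences are. In Theorem 18 we show that a factor $\Omega(\log k)$ is unavoidable, even when the clique inequalities of [17] are added.

The best earlier factors known to us are $k$ and $O(\log N\log\log N)$. The first comes from threshold rounding. The second comes from the subset feedback algorithm of Even, Naor, Schieber and Sudan [12], which builds on Seymour [22]. For long sequences neither is sublinear in $k$. A factor $O(\log k)$ was known when the order of the letters is ignored [4, 6]. Seymour's bound has also been obtained for directed low-diameter decompositions [5, 19], again in terms of the number of vertices. Bounds for digraphs of small treewidth [3] do not help here, since two sequences already give unbounded treewidth.

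These recursive methods pay for a cut with the decrease in the size of the pieces, which can happen $\log N$ times. We pay with the information that a piece gives about the *sequence* to which a letter belongs, of which there is only $\ln k$. The difficulty is that a cut may halve every sequence and give no such information. We show that some cheap partition always gives information or completes columns. The proof uses region growing [18], Seymour's choice of radii [22], and the random ball carving of Calinescu, Karloff and Rabani [7], which Li [19] applied to digraphs.

### Guide to the paper

Section 2 expresses the relaxation in terms of distances. Section 3 determines the extension complexity of the MT polytope. Section 4, which is independent of Section 3, gives the rounding algorithm. Section 5 contains lower bounds for the relaxation, and Section 6 discusses the scope of the results.

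## 2 A metric characterization of the relaxation

Let $H$ be the set of arcs that lead from each letter to its successor in the same sequence. A *mixed cycle* is a closed walk in $(V,E,H)$ that traverses edges in either direction and arcs forward, and uses at least one arc. It is *critical* if the letters of each sequence are consecutive on it.

**Theorem 1** ([17, Theorem 2]) *A set $F\subseteq E$ is a trace if and only if $(V,F,H)$ has no critical mixed cycle.*

Let $x_e$ indicate that $e$ is in the trace, and put $y_e=1-x_e$. The *mixed-cycle relaxation* is
$$\text{minimize }\sum_{e\in E}w_ey_e\quad\text{subject to}\quad \sum_{e\in Z\cap E}y_e\ge1\ \text{ for all critical mixed cycles }Z,\qquad 0\le y\le1. \tag{1}$$
Give each edge the length $y_e$ and each arc of $H$ the length $0$. Let $d(u,v)\in[0,\infty]$ be the length of a shortest path from $u$ to $v$.

**Lemma 2** *A vector $y\in[0,1]^E$ is feasible for (1) if and only if $d(v,u)\ge1$ whenever $u$ precedes $v$ in a sequence.*

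Proof. The edges of a path from $v$ back to $u$ are not a trace. By Theorem 1 they include the edges of a critical mixed cycle, so the path has length at least 1 if $y$ is feasible. Conversely, every mixed cycle contains an arc $(u,v)\in H$ and a path from $v$ to $u$. □

With variables for the distances, (1) thus becomes a linear program with $O(N(N+|E|))$ inequalities.

## 3 The size of exact descriptions

We construct valid inequalities for $P_{k,n}$ whose slack detects a single column, and then show that they cannot all be derived from a small system.

### 3.1 Mathematical preliminaries

A *rectangle* is a Cartesian product of two sets. A *sunflower* is a family of sets in which any two members have the same intersection, the *kernel*. The *petals* are the members with the kernel removed. A single set counts as a sunflower.

**Theorem 3** ([23]) *Let $P$ be a polytope with $\operatorname{xc}(P)=r$. For any finite families of points of $P$ and of valid inequalities, the set of pairs (point, inequality) with positive slack is a union of at most $r+1$ rectangles.*

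**Theorem 4** ([11]) *Every family of more than $k!\,t^k$ distinct $k$-element sets contains a sunflower with $t+1$ members.*

### 3.2 The extension complexity of the MT polytope

Assume $n\ge 2k-1$ and put $m=\lfloor n/(2k-1)\rfloor\ge n/(4k)$. Call the first $m$ letters of each of $S_2,\dots,S_k$ *real*. Let $S_1$ begin with $(k-1)m$ *left fillers*, then $m$ real letters, then $(k-1)m$ *right fillers*. Give each real letter of $S_2,\dots,S_k$ a left and a right filler of its own, in such a way that both assignments are increasing along each sequence. A *transversal* consists of one real letter from each of the $k$ sequences.

For a transversal $X$ define the alignment $\mathcal A_X$ as follows. The set $X$ is a column. For $i\ge2$, the real letters of $S_i$ before $X$ are aligned with their left fillers, and those after $X$ with their right fillers. All other letters stand alone. This is an alignment, since the real letters of each $S_i$ are mapped increasingly into $S_1$.

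**Lemma 5** *For every set $Y$ of real letters there is a valid inequality for $P_{k,n}$ whose slack at the set of edges realized by $\mathcal A_X$ is $(|X\cap Y|-1)^2/(2k)$, for all transversals $X$.*

Proof. Let $z$ be the indicator vector of $Y$. For real letters $u,v$ of different sequences put
$$g_{uv}=\binom k2^{-1}-\frac{z_u+z_v}{k-1}+2z_uz_v,\qquad w_{uv}=1-\frac{g_{uv}}{2k}.$$
Then $|g_{uv}|\le2$, so $0<w_{uv}\le1+1/k$. If $|X\cap Y|=j$, the sum of $g_{uv}$ over the pairs in $X$ is $1-j+j(j-1)=(j-1)^2$. Give weight $k/2$ to the edges between a real letter and its two fillers, and weight $0$ to all other edges.

We claim that a column with $t$ real letters from $S_2,\dots,S_k$ has weight at most $kt/2$. This is clear for $t=0$. For $t\ge1$ there are three cases.

1. The column has no real letter of $S_1$. It has at most one filler, so its weight is at most $k/2+\binom t2(1+1/k)$. This is at most $kt/2$ because $t\le k-1$.
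2. It has a real letter of $S_1$ and $t\le k-2$. Its weight is at most $\binom{t+1}2(1+1/k)\le kt/2$.
3. It is a transversal. Its weight is $\binom k2-(j-1)^2/(2k)\le kt/2$.

Summing over the columns shows that $w^{T}x\le\binom k2m$ is valid. Every column of $\mathcal A_X$ other than $X$ attains its bound, and case 3 gives the slack. □

**Lemma 6** *Let $\mathcal X\times\mathcal Y$ be a rectangle of transversals and sets of real letters that contains no pair with $|X\cap Y|=1$. Let $Y$ contain each real letter independently with probability $1/k$. Then*
$$\sum_{X\in\mathcal X}\Pr[\,Y\in\mathcal Y\mid X\cap Y=\emptyset\,]\le (k!)^2(3k)^{k+1}.$$

Proof. Let $t(X)$ be the largest size of a sunflower in $\mathcal X$ that has $X$ as a member. Fix such a sunflower and condition on $X\cap Y=\emptyset$. Then $Y$ misses the kernel. The other $t(X)-1$ petals are nonempty, and disjoint from each other and from $X$. Independently, each meets $Y$ in exactly one letter with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{3k}$. If one of them does, then $Y\notin\mathcal Y$. The term of $X$ is therefore at most $\zeta^{t(X)-1}$, where $\zeta=1-1/(3k)$.

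By Theorem 4, at most $k!\,t^k$ members of $\mathcal X$ have $t(X)=t$. Hence the sum is at most
$$k!\sum_{t\ge1}t(t+1)\cdots(t+k-1)\,\zeta^{t-1}=\frac{(k!)^2}{(1-\zeta)^{k+1}}.\qquad\square$$

**Theorem 7** *For all $k\ge2$ and $n\ge1$,*
$$\big(n/(24k^4)\big)^k\le\operatorname{xc}(P_{k,n})\le 2^k(n+1)^k+k^2n^2 .$$

Proof. Let $r=\operatorname{xc}(P_{k,n})\ge1$. For the lower bound we may assume $n\ge2k-1$. By Theorem 3 and Lemma 5, the pairs $(X,Y)$ with $|X\cap Y|\ne1$ form a union of at most $r+1$ rectangles. These cover all disjoint pairs. So for each of the $m^k$ transversals, its terms in Lemma 6 add up to at least 1 over the rectangles. Using $k!\le k^{k-1}$ we get
$$m^k\le(r+1)(k!)^2(3k)^{k+1}\le 2r\cdot3^{k+1}k^{3k-1}\le r\,(6k^3)^k .$$
The lower bound follows from $m\ge n/(4k)$.

For the upper bound, take the acyclic digraph on $\{0,\dots,n\}^k$ in which an arc increases a nonempty set of coordinates by one. Its arcs stand for columns, and its source-to-sink paths for alignments. Take a nonnegative unit flow from the source to the sink. Require $x_e$ to lie between $0$ and the flow on the arcs whose column contains $e$. Flows decompose into paths and subsets of traces are traces, so the projection to $x$ is $P_{k,n}$. □

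## 4 The rounding algorithm

We work in a more general setting. The set $V$ is still divided into $k$ sequences whose arcs $H$ have length zero. In place of $E$ there is an arbitrary set $A$ of arcs without loops, with rational lengths $y_a\ge0$ and weights $w_a\ge0$. Distances $d$ always refer to the whole digraph $(V,A\cup H)$. Put $\operatorname{vol}=\sum_{a\in A}w_ay_a$.

An *ordered partition* of a set $C\subseteq V$ is a partition with a linear order on its parts, such that a letter never lies in an earlier part than a letter that precedes it in its sequence. An arc $(u,v)$ is *backward* if $u$ lies in a later part than $v$.

**Theorem 8** *In expected polynomial time one can find an ordered partition of $V$ such that $d(u,v)\le3/4$ for all $u,v$ in a common part, and the backward arcs have total weight $O(\log k\log\log k)\cdot\operatorname{vol}$.*

When every sequence is a single letter, this gives Seymour's bound $O(\log N\log\log N)$ for feedback arc sets. For alignments it has the following consequence.

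**Theorem 9** *Given an alignment graph on $k$ sequences with nonnegative weights and a feasible solution $y$ of (1), one can find in expected polynomial time an alignment of loss $O(\log k\log\log k)\sum_ew_ey_e$. In particular, the minimum loss can be approximated within $O(\log k\log\log k)$.*

Proof. Replace each edge $e$ by two opposite arcs of length $y_e$ and weight $w_e$, and apply Theorem 8. By Lemma 2 no part contains two letters of one sequence, so the parts are the columns of an alignment. Each unrealized edge gives a backward arc. Finally, the optimum of (1) is at most the minimum loss. □

The rest of this section proves Theorem 8.

### 4.1 The potential

We fix the parameters
$$\delta=\tfrac1{16},\qquad \eta=10^{-4},\qquad K=\lceil4\log_2k\rceil,\qquad \ell=1+\lceil\log_2K\rceil .$$
Thus $\ell$ is of order $\log\log k$. All constants in the $O$-notation are absolute.

If $\operatorname{vol}=0$, we take the strong components of the arcs of length zero in topological order. So assume $\operatorname{vol}>0$. Call an arc *short* if its length is at most $\delta$. The other arcs have total weight at most $\operatorname{vol}/\delta$, and we can afford to lose all of them. The *cost* of an ordered partition of $C$ is the weight of its short backward arcs with both ends in $C$.

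The *mass* of a letter is
$$\mu(v)=\frac{\operatorname{vol}}N+\sum_{a\in A\text{ incident to }v}w_ay_a .$$
Then $\mu(V)=3\operatorname{vol}$ and $\mu(v)\ge\mu(V)/(3N)$. We write $\mu_C(X)=\mu(X\cap C)/\mu(C)$, and
$$B(p,\rho)=\{v:d(p,v)\le\rho\},\qquad B^-(p,\rho)=\{v:d(v,p)\le\rho\}.$$
The ball $B(F,\rho)$ around a set $F$ is the union of the balls around its letters. The radii for which an arc $a$ leaves $B(F,\rho)$ form an interval of length at most $y_a$. This gives the following standard fact.

**(Ball cut)** If $\rho$ is uniform in an interval of length $\gamma$, the arcs inside $C$ that leave $B(F,\rho)$ have expected weight at most $\mu(C)/\gamma$. The same holds for the arcs that enter $B^-(p,\rho)$.

Let $T(v)$ be the sequence of $v$. Let $\pi_C$ be the distribution of $T(v)$ for $v\sim\mu_C$, and let $h(C)\le\ln k$ be its entropy. We use the basic properties of entropy and of the divergence $\operatorname{KL}$ from [9], with natural logarithms. For a partition $\mathcal P$ of $C$ and a letter $v$ in the part $D$, put
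$$i(v)=\ln\frac{\pi_D(T(v))}{\pi_C(T(v))}.$$
The mutual information between the part and the sequence of a random letter is
$$I(\mathcal P)=\mathbb E_{v\sim\mu_C}\,i(v)=\sum_D\mu_C(D)\operatorname{KL}(\pi_D\|\pi_C)=h(C)-\sum_D\mu_C(D)h(D). \tag{2}$$

Call $C$ *finished* if $d(u,v)\le3/4$ for all $u,v\in C$. Put $\Phi(C)=0$ if $C$ is finished, and $\Phi(C)=\mu(C)(1+h(C))$ otherwise. The *gain* of $\mathcal P$ is $\Phi(C)-\sum_D\Phi(D)$. When a part is replaced by an ordered partition of that part, costs add and gains add.

**Lemma 10** *Every partition $\mathcal P$ of $C$ satisfies $\mathbb E\,i^+\le I(\mathcal P)+1$, where $i^+=\max(i,0)$. If $C$ is unfinished, then*
$$\operatorname{gain}(\mathcal P)\ge\mu(C)I(\mathcal P)+\sum_{D\in\mathcal P\text{ finished}}\mu(D).$$

Proof. We have $i^+\le i+e^{-i}$ and $\mathbb E\,e^{-i}\le\sum_{D,T}\mu_C(D)\pi_C(T)=1$. The second claim follows from (2). □

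Since $\Phi(V)\le3(1+\ln k)\operatorname{vol}$, it suffices to split every unfinished set at a cost of $O(\ell)$ times the gain.

### 4.2 Partitioning along a reference sequence

Our first step cuts along the balls around all letters of one sequence at once. This is a cut problem with linearly ordered terminals, as studied in [8, 10]. Repeated halving would cost a factor logarithmic in the length of the sequence. We show that the cost can be charged to information instead.

**Lemma 11** *For every $C\subseteq V$ and every sequence $U$ that meets $C$, there is an ordered partition $\mathcal P_U$ of $C$ with the following properties.*

*(a) For each $p\in U\cap C$, some union $Y$ of parts satisfies $B(p,\delta)\cap C\subseteq Y\subseteq B(p,5\delta)$.*

*(b) The cost is $O(\ell)\,\mu(C)\,(1+I(\mathcal P_U))$.*

Proof. Scale the weights so that $\mu(C)=1$, and write $\pi=\pi_C$.

*Windows.* Let $u_1,u_2,\dots$ be the letters of $U\cap C$ in order. Let $f_\rho(v)$ be the number of them with $d(u_j,v)\le\rho$. These letters form a prefix, so $f_\rho(v)\ge j$ if and only if $v\in B(u_j,\rho)$. For a shift $\xi\in[0,1)$, to be chosen later, put
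$$z_j=\xi+\mu\{v\in C:f_{3\delta}(v)<j\}.$$
For $0\le\theta\le3\delta$, the *window* of $v\in C$ is $W_\theta(v)=[a_\theta(v),b_\theta(v))$, where
$$a_\theta(v)=z_{f_{3\delta-\theta}(v)},\qquad b_\theta(v)=z_{f_{3\delta+\theta}(v)+1}.$$
Windows lie in $[\xi,\xi+1)$ and grow with $\theta$. Two windows $W_0$ are equal or disjoint, and the length of each is the total mass of the letters that have it. If $d(u,v)\le y\le\delta$ and $\theta\le2\delta$, the triangle inequality gives
$$a_{\theta+y}(u)\le a_\theta(v),\qquad b_\theta(u)\le b_{\theta+y}(v). \tag{3}$$
In particular, both ends of $W_\theta$ are nondecreasing along every sequence.

*The partition.* We process the dyadic subintervals $J$ of $[0,2)$ from the top down. Each has a set $C_J$ of active letters, starting with $C_{[0,2)}=C$. Let $q$ be the midpoint of $J$ and put
$$M_J(\theta)=\{v\in C_J:q\in W_\theta(v)\}.$$
We choose a value $\theta\in[\delta,2\delta]$ for $J$ as described below. The letters of $M_J:=M_J(\theta)$ *stay* and form a part, if there are any. Every other active letter has its window on one side of $q$, and goes to the half of $J$ on that side. The parts are ordered by their midpoints.

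Every $v\in C_J$ has $W_0(v)\subseteq J$. Hence $\mu(C_J)\le|J|$, and the process ends at depth $O(\log N)$. By (3) the result is an ordered partition.

For (a), let $p=u_j$ and let $Y$ be the union of the parts with midpoint at least $z_j$. If $v\in B(p,\delta)$, then $a_{2\delta}(v)\ge z_j$, so $v\in Y$. If $v\notin B(p,5\delta)$, then $b_{2\delta}(v)\le z_j$, so $v\notin Y$.

*The choice of $\theta$.* For $L\ge1$ define
$$\lambda_L=\frac{\ell\,L(L+K)}{\delta K},\qquad \theta_0=2\delta,\qquad \theta_L=\theta_{L-1}-\frac1{\lambda_L}.$$
Since $\sum_{L\ge1}\frac K{L(L+K)}=1+\frac12+\dots+\frac1K\le\ell$, all $\theta_L$ are at least $\delta$. The *level* of $J$ is the least $L\ge1$ with $\mu(M_J(\theta_L))\ge2^{-L}|J|$. For this $L$ we have
$$\mu(M_J(\theta_{L-1}))\le2^{1-L}|J|\le2\mu(M_J(\theta_L)), \tag{4}$$
where for $L=1$ we use $\mu(C_J)\le|J|$.

Consider a short arc $(u,v)$ of length $y$ inside $C_J$. It is impossible that $u$ goes right and $v$ goes left, because (3) gives $a_\theta(u)\le a_0(v)<b_\theta(v)$. So the arc becomes backward at $J$ in only two ways. Either $v$ stays and $a_\theta(v)\le q<a_\theta(u)$, or $u$ stays and $b_\theta(v)\le q<b_\theta(u)$. By (3), each happens for a set of $\theta$ of measure at most $y$.

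If $J$ has no level, then $M_J(\delta)$ is empty and we take $\theta=\delta$ at no cost. Otherwise let $\theta$ be uniform in $[\theta_L,\theta_{L-1}]$, and charge each backward arc to the end that stays. The expected cost at $J$ is at most $\lambda_L\,\mu(M_J(\theta_{L-1}))$. We fix a $\theta$ in this range that does no worse. Let $X_L$ be the union of the sets $M_J(\theta_L)$ over all $J$ of level $L$. The sets $X_L$ are disjoint, and (4) gives
$$\operatorname{cost}(\mathcal P_U)\le2\sum_L\lambda_L\,\mu(X_L). \tag{5}$$

*Runs.* Fix $L$ and put $\Lambda=2^{L/4}$. We show that few letters of $X_L$ have $e^{i(v)}<\Lambda^2$. In this step windows are taken with $\theta=\theta_L$.

Divide each sequence $T$, restricted to $C$, greedily into *runs*. A run starts at the first unused letter $v$ and consists of all unused letters $v'$ with $a(v')<b(v)$. The windows of a run $R$ have a common point, namely the left end of the last one. Their union is an interval, the *span* of $R$, whose length we denote by $\sigma_R$. The spans of two nonconsecutive runs are disjoint, so $\sum_R\sigma_R\le2$ for each $T$.

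The runs do not depend on $\xi$, and their spans move with $\xi$. Call $R$ *exposed* if its span contains the midpoint of a dyadic interval longer than $\Lambda\sigma_R$. All such midpoints lie on a grid whose spacing divides 1 and exceeds $\Lambda\sigma_R/2$. Hence for uniform $\xi$ the union $G_L$ of the exposed runs satisfies
$$\mathbb E\,\mu(G_L)\le2/\Lambda. \tag{6}$$

Let $R$ be unexposed, and let $\mathcal J_R$ be the set of intervals $J$ of level $L$ for which $M_J(\theta_L)$ meets $R$. Each has its midpoint in the span and length at most $\Lambda\sigma_R$. So they all lie in one interval of length $2\Lambda\sigma_R$.

At each $J\in\mathcal J_R$ the chosen $\theta$ is at least $\theta_L$, so the windows used for the letters of $R$ still have a common point. Thus one half of $J$ receives no letter of $R$. Choose one such half for each $J$. These halves are pairwise disjoint. Otherwise one would properly contain another, and hence contain a member of $\mathcal J_R$, which has an active letter of $R$. Therefore
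$$\sum_{J\in\mathcal J_R}|J|\le4\Lambda\sigma_R .$$

Now let $J$ have level $L$, and let $v\in M_J\cap T$ satisfy $e^{i(v)}<\Lambda^2$. By (4),
$$\mu(M_J\cap T)=e^{i(v)}\pi(T)\mu(M_J)\le2\Lambda^{-2}\pi(T)|J|.$$
Summing over $J\in\mathcal J_R$, over the unexposed runs of $T$, and over $T$, we obtain
$$\mu\{v\in X_L\setminus G_L:e^{i(v)}<\Lambda^2\}\le16/\Lambda. \tag{7}$$

*The total cost.* It remains to consider the letters $v\in X_L$ with $e^{i(v)}\ge\Lambda^2$. If $L\le K$, they satisfy $\lambda_L\le2\ell L/\delta\le6\ell\,i(v)/\delta$. If $L>K$, then $\Lambda\ge k$. Since $\pi(T(v))\le e^{-i(v)}\le\Lambda^{-2}$, their total mass is then at most $k\Lambda^{-2}\le1/\Lambda$. With (5), (7) and Lemma 10 this yields, for every $\xi$,
$$\operatorname{cost}(\mathcal P_U)\le\frac{12\ell}\delta\big(I(\mathcal P_U)+1\big)+2\sum_L\lambda_L\big(17\cdot2^{-L/4}+\mu(G_L)\big).$$
We have $\lambda_L\le\ell L(L+1)/\delta$. By (6) the last sum has expectation $O(\ell)$, so a suitable $\xi$ gives (b). □

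### 4.3 Three classes of sets

We next distinguish three situations, and treat two of them directly.

**Definition 12** *A nonempty set $D\subseteq V$ is*

- crowded *if $\mu_D\big(B(p,5\delta)\cap B^-(p,5\delta)\big)\ge\eta$ for some $p\in D$;*
- sparse *if the letters $p\in D$ with $\mu_D(B(p,\delta))\le\eta$ have $\mu_D$-measure at least $1/2$;*
- divisible *if its pivots have $\mu_D$-measure at least $1/4$, where $p\in D$ is a* pivot *if $\mu_D(B(p,\delta))\ge\eta$ and $\mu_D(B(p,5\delta))\le1-\eta$.*

**Lemma 13** *Every nonempty set is crowded, sparse or divisible.*

Proof. Let $D$ be neither crowded nor sparse. Let $Z$ be the set of $p\in D$ with $\mu_D(B(p,5\delta))>1-\eta$, and put $z=\mu_D(Z)$. Each pair $(p,v)\in Z\times Z$ has $d(p,v)>5\delta$, or $d(v,p)>5\delta$, or neither. Each of the three kinds has product measure at most $\eta z$. Hence $z\le3\eta$, and the pivots have measure at least $1/2-3\eta\ge1/4$. □

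**Lemma 14** *A crowded set $D$ has an ordered partition of cost $O(\mu(D))$ with a finished part of mass at least $\eta\mu(D)$.*

Proof. Take $p$ from the definition and $\rho\in[5\delta,6\delta]$. Write $B=B(p,\rho)\cap D$ and $B^-=B^-(p,\rho)$. Use the parts $D\setminus B$, $B\cap B^-$ and $B\setminus B^-$, in this order. Distances within the middle part are at most $12\delta=3/4$. A backward arc leaves $B$ or enters $B^-$, so the ball cut bounds the cost for some $\rho$. □

For sparse sets we need to relate information to the size of balls. A *cover of radius $\rho$* of a set $F$ is a map $\varphi:F\to F$ with $d(\varphi(v),v)\le\rho$ for all $v$. Let $I(\varphi)$ be the information of the partition into the fibres of $\varphi$, and let $\nu_\varphi(p)=\mu_F(\varphi^{-1}(p))$.

**Lemma 15** *Every cover $\varphi$ of radius $\rho$ satisfies*
$$\mathbb E_{v\sim\mu_F}\ln\frac1{\nu_\varphi(B^-(v,\rho))}\le2I(\varphi)+4 .$$

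Proof. Fix a sequence $T$ that meets $F$. For every fibre $\varphi^{-1}(p)$ that meets $T$, the sum of $\mu_{F\cap T}(u)e^{-i(u)}$ over the letters $u$ of $T$ in this fibre equals $\nu_\varphi(p)$. If $u$ is equal to $v$ or precedes it in $T$, then $\varphi(u)\in B^-(v,\rho)$. Hence
$$\nu_\varphi(B^-(v,\rho))\ge\sum_{u\le v}\mu_{F\cap T}(u)\,e^{-i(u)} .$$

Lay out the letters of $F\cap T$ in order along $(0,1]$, as segments of lengths $\mu_{F\cap T}(u)$. Let $g$ equal $i^+(u)$ on the segment of $u$. For $t$ in the segment of $v$, Jensen's inequality gives
$$\nu_\varphi(B^-(v,\rho))\ge\int_{t/2}^te^{-g}\ge\frac t2\exp\Big(-\frac2t\int_{t/2}^tg\Big).$$
Take negative logarithms and integrate over $t\in(0,1]$. The expectation in the lemma, conditioned on $T$, is at most $1+\ln2+2\ln2\int_0^1g$. Now average over $T$ and apply Lemma 10. □

**Lemma 16** *A sparse set $D$ has an ordered partition $\mathcal Q$ with $I(\mathcal Q)\ge1$ and cost $O(\ell)\,\mu(D)\,I(\mathcal Q)$.*

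Proof. Let $F_0$ be the set of $p\in D$ with $\mu_D(B(p,\delta))\le\eta$. By the ball cut there is $\rho\le\delta/2$ such that, for $F=B(F_0,\rho)\cap D$, the ordered partition $(D\setminus F,F)$ costs $O(\mu(D))$. We have $\mu(F)\ge\mu(D)/2$, and $\mu_F(B(p,\delta/2))\le2\eta$ for all $p\in F$.

For every cover $\varphi$ of $F$ of radius $\delta/2$ it follows that
$$\mathbb E_{v\sim\mu_F}\,\nu_\varphi(B^-(v,\delta/2))=\sum_p\nu_\varphi(p)\,\mu_F(B(p,\delta/2))\le2\eta .$$
By Jensen's inequality and Lemma 15, $2I(\varphi)+4\ge\ln(1/(2\eta))>8$. Hence $I(\varphi)\ge2$.

Put $\gamma=\delta/(2\ell)$. We construct covers $\varphi_j$ of radius $j\gamma$ for $j=0,\dots,\ell$. Let $\varphi_0$ map each letter to the first letter of its sequence in $F$. Given $\varphi_{j-1}$, write $\nu=\nu_{\varphi_{j-1}}$ and $r=(j-1)\gamma$. List the support of $\nu$ by sampling from $\nu$ without replacement, and choose $\rho$ uniformly in $[r,r+\gamma]$. Let $\varphi_j(v)$ be the first letter of the list in $B^-(v,\rho)$. Arranged in the reverse order of the list, the fibres form an ordered partition of $F$.

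If an arc $a=(u,v)$ is backward, then $p=\varphi_j(u)$ satisfies $d(p,u)\le\rho<d(p,u)+y_a$. Given such a $\rho$, the probability that $\varphi_j(u)=p$ is $\nu(p)/\nu(B^-(u,\rho))$. So $a$ is backward with probability at most
$$\frac{y_a}\gamma\sum_p\frac{\nu(p)}{\nu\big(B^-(u,\max\{r,d(p,u)\})\big)}\le\frac{y_a}\gamma\Big(1+\ln\frac1{\nu(B^-(u,r))}\Big).$$
For the last step, sort the letters $p$ by $d(p,u)$. Those within distance $r$ contribute 1 together. Each later one contributes at most the logarithm of the factor by which it increases the partial sum of $\nu$. By Lemma 15 the expected cost is at most $\mu(F)(2I(\varphi_{j-1})+5)/\gamma$. We fix an outcome that costs at most twice this.

Since $1+I(\varphi_0)\le1+\ln k\le2^\ell$, some $j\ge1$ has $1+I(\varphi_{j-1})\le2(1+I(\varphi_j))$. As $I(\varphi_j)\ge2$, the fibres of this $\varphi_j$ cost $O(\ell)\mu(F)I(\varphi_j)$. Let $\mathcal Q$ consist of $D\setminus F$ followed by these fibres. By (2) and the concavity of entropy,
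$$\mu(D)I(\mathcal Q)\ge\mu(F)I(\varphi_j)\ge\mu(D),$$
and both claims follow. □

### 4.4 One round of the algorithm

Divisible sets are handled by sampling. After a constant number of random reference partitions, a further one rarely splits the piece of a sequence that lies in a part. It does split divisible parts. It must then do so mostly by separating different sequences, and this gives information.

**Lemma 17** *Every unfinished set $C$ has an ordered partition $\mathcal Q$ with positive gain and with cost $O(\ell)\operatorname{gain}(\mathcal Q)$.*

Proof. Scale so that $\mu(C)=1$, and write $\pi=\pi_C$. Fix the partition $\mathcal P_U$ of Lemma 11 for every sequence $U$ that meets $C$. If one of them has information at least 1, it will do, by Lemma 10. So assume that none has. Then each costs $O(\ell)$.

Put $s=20/\eta$ and draw $U_1,\dots,U_s,U$ independently from $\pi$. Let $\mathcal P$ arise from $\mathcal P_{U_1}$ by refining all parts with $\mathcal P_{U_2}$, then with $\mathcal P_{U_3}$, and so on up to $\mathcal P_{U_s}$. Obtain $\mathcal Q$ by applying to each part $D$ of $\mathcal P$ the first rule that fits.

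1. If $D$ is finished, leave it.
2. If $D$ is crowded, apply Lemma 14.
3. If $D$ is sparse, apply Lemma 16.
4. Otherwise $D$ is divisible by Lemma 13. Refine it with $\mathcal P_U$.

The $s+1$ reference partitions and rule 2 cost $O(\ell)$ in total. Rule 3 costs $O(\ell)$ times its gain, and all gains are nonnegative. So every outcome satisfies
$$\operatorname{cost}(\mathcal Q)\le O(\ell)\,(1+\operatorname{gain}(\mathcal Q)). \tag{8}$$

Let $\Gamma(D)=1$ under rule 1. Under the other rules let $\Gamma(D)$ be the gain of the refinement of $D$, divided by $\mu(D)$. By Lemma 10 and (2),
$$\operatorname{gain}(\mathcal Q)\ge\sum_{D\in\mathcal P}\mu(D)\big(\operatorname{KL}(\pi_D\|\pi)+\Gamma(D)\big). \tag{9}$$
Under rules 1 to 3 we have $\Gamma(D)\ge\eta$.

Let $\beta(D,U)$ be the $\pi_D$-measure of the sequences $T$ for which $\mathcal P_U$ splits $D\cap T$. We claim that
$$\mathbb E\sum_{D\in\mathcal P}\mu(D)\,\beta(D,U)\le\frac2{s+1}\le\frac\eta{10}. \tag{10}$$
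Fix a letter $v$ and let $T=T(v)$. In each of the $s+1$ sampled partitions, the part of $v$ meets $C\cap T$ in an interval. These intervals are independent and identically distributed. The first $s$ of them intersect in $D\cap T$, where $D$ is the part of $v$ in $\mathcal P$. The last one fails to contain this intersection only if it starts strictly later than all the others or ends strictly earlier than all the others. By symmetry each event has probability at most $1/(s+1)$. Averaging over $v$ proves (10).

Now fix $U_1,\dots,U_s$ and a part $D$ that falls under rule 4. Let $\mathcal U$ be the set of sequences that contain a pivot of $D$, so that $\pi_D(\mathcal U)\ge1/4$. For $U\in\mathcal U$, Lemma 11(a) gives a union $Y$ of parts of $\mathcal P_U$ with $\eta\le\mu_D(Y)\le1-\eta$. For $v\sim\mu_D$, the indicator of $v\in Y$ has entropy at least $\eta$. Its conditional entropy given $T(v)$ is at most $\beta(D,U)$. The indicator is a function of the part of $v$, so the refinement of $D$ has information at least $\eta-\beta(D,U)$. By Lemma 10 this also bounds $\Gamma(D)$ from below.

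Let $\tau$ be the total variation distance between $\pi_D$ and $\pi$. Then $\pi(\mathcal U)\ge1/4-\tau$, and Pinsker's inequality says that $\operatorname{KL}(\pi_D\|\pi)\ge2\tau^2$. Since $2\tau^2-\eta\tau\ge-\eta^2/8$,
$$\operatorname{KL}(\pi_D\|\pi)+\mathbb E_U\Gamma(D)\ \ge\ 2\tau^2+\eta\Big(\frac14-\tau\Big)-\mathbb E_U\beta(D,U)\ \ge\ \frac\eta5-\mathbb E_U\beta(D,U).$$
With (9) and (10) we get $\mathbb E\operatorname{gain}(\mathcal Q)\ge\eta/10$. The gain never exceeds $1+\ln k$, so it is at least $\eta/20$ with probability at least $\eta/(20(1+\ln k))$. By (8), every such outcome has the required properties. □

**Proof of Theorem 8.** Start with the single part $V$, and apply Lemma 17 as long as an unfinished part remains. A partition with positive gain has at least two parts, so there are fewer than $N$ rounds. The gains add up to $\Phi(V)$. Including the arcs that are not short, the backward arcs have weight at most
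$$\operatorname{vol}/\delta+O(\ell)\,\Phi(V)=O(\ell\log k)\operatorname{vol}.$$

It remains to consider the running time. Each real parameter $\rho$, $\theta$ or $\xi$ matters only through its position among polynomially many rational breakpoints. In Lemma 11, only $O(N\log N)$ intervals have active letters and only levels $L=O(\log N)$ occur. Where we need an outcome within twice a bound on its expectation, we sample until we find one, which takes at most two trials on average. The experiment of Lemma 17 is repeated $O(\log k)$ times on average. Information and normalized gains need only be computed to a small constant additive error, which affects only the constants. □

## 5 Lower bounds for the relaxation

We show that Theorem 9 cannot be improved by more than a factor $O(\log\log k)$. Two edges between the same two sequences are *in conflict* if no alignment realizes both. The *clique inequalities* of [17] state that $\sum_{e\in Q}x_e\le1$ for every set $Q$ of pairwise conflicting edges. They do not help in the following example, which transfers the usual lower bound for feedback arc sets.

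**Theorem 18** *For every large $k$ there is an alignment graph on $k$ sequences of length at most two, with unit weights, whose minimum loss is $\Omega(\log k)$ times the optimum of (1). This remains true when all clique inequalities are added.*

Proof. Let $q$ be large and even, and put $g=\lfloor(\log_2q)/10\rfloor$. Take a random digraph on $q$ nodes in which each ordered pair of distinct nodes is an arc with probability $32/q$. With probability tending to 1 it has the following properties.

1. There are at most $64q$ arcs.
2. For every division into a first and a second half, at least $4q$ arcs lead from the second half to the first. Indeed, the mean is $8q$, and by Chernoff's bound each of the at most $2^q$ divisions fails with probability at most $e^{-q}$.
3. There are at most $q^{2/3}$ directed cycles of length at most $g$, since their expected number is at most $2\cdot32^g\le2\sqrt q$.

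Make each node a sequence of one letter. For each arc $a=(u,v)$ add a sequence $a^-a^+$ and the edges $\{u,a^-\}$ and $\{a^+,v\}$. This gives at most $65q$ sequences. Choose the largest even $q$ with $65q\le k$, and add isolated letters to reach $k$ sequences. Two sequences are joined by at most one edge, so the clique inequalities add nothing.

An alignment orders the nodes, with ties broken arbitrarily. If both edges of an arc are realized, the arc goes forward in this order. By property 2 the loss is at least $4q$.

On the other hand, give each edge $\{u,a^-\}$ the length $1/g$, and raise it to 1 for one arc of each cycle in property 3. Give the other edges length 0. A simple path from $a^+$ to $a^-$ uses both edges of every arc of some directed cycle, so it has length at least 1. By Lemma 2 these lengths are feasible. Their sum is at most $64q/g+q^{2/3}=O(q/\log q)$. □

The same construction turns any weighted feedback arc set instance on $q$ nodes into an MT instance with at most $q^2$ sequences and no smaller integrality gap. A factor $o(\log k\log\log k)$ in Theorem 9 would therefore improve Seymour's bound.

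It is also necessary to measure the loss and not the realized weight. Number the pairs $i<j$ by $r=1,\dots,\binom k2$, and join letter $p$ of $S_i$ to letter $p+2^r$ of $S_j$ with weight 1. A signed sum of distinct powers of two is nonzero, so no column contains a cycle, and every trace has fewer than $kn$ edges. But $x\equiv1/2$ satisfies all mixed-cycle and clique inequalities. As $n\to\infty$, it exceeds the maximum realized weight by a factor of at least $(k-1)/4-o(1)$.

## 6 Conclusion

For fixed $k$, a linear program that describes the MT polytope of the complete alignment graph must be as large as the dynamic programming table, up to a constant factor. The mixed-cycle relaxation has polynomial size for all $k$, and still determines the minimum loss within $O(\log k\log\log k)$ for sequences of any length.

Theorem 7 concerns a single system that serves all weights. It does not bound the running time of branch-and-cut, which generates inequalities for one objective and often works on a sparse graph. It applies to the Generalized Maximum Trace problem of [17], because MT is the case of singleton blocks. Theorem 9 is proved only for that case, and does not cover general blocks or the base pair scores of RNA alignment. Its constants are large, so we regard it as a guarantee for the relaxation rather than as a practical rounding procedure. Whether a stronger relaxation of polynomial size admits a smaller factor is not decided by our results.
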